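# The MAC method does not converge prematurely under sub-logarithmic cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAC method fits a normal distribution to all points evaluated so far, and reweights them at every step with a growing inverse temperature. We ask whether this memory alone protects a single run from premature convergence. Let $\alpha_n$ be the number of evaluations, and let the inverse temperature grow like $(\log\alpha_n)^\beta$. For $\beta<1$ the answer is yes, almost surely, from every start and in every dimension, even with one new point per step. The run never collapses at a non-critical point of a smooth objective, and it converges to the minimum of every smooth objective that increases along rays from its minimum point. The exponent is sharp: for every $\beta>1$ some schedule fails on a parabola.

## 1 Introduction

Many stochastic optimization methods repeat one cycle: draw points from a normal distribution, favour the good ones, and refit the mean and the covariance. Their typical failure is *premature convergence*, in which the covariance vanishes while the mean is still on a slope. Even without selection, refitting to the latest batch of fixed size makes the covariance collapse (Bertrand et al., 2024). Accumulating the samples can prevent collapse in selection-free models (Gerstgrasser et al., 2024).

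Existing convergence results add a safeguard, idealize the sampling, or restrict the objective. Model-based annealing random search converges globally with a constant batch size (Hu et al., 2014), but it uses importance weights and keeps mixing in a fixed distribution. Andrieu et al. (2024) prescribe the variance and analyse exact expectations. Carrillo et al. (2022) adapt the full covariance and prove convergence in the mean-field limit, for quadratic or one-dimensional convex objectives. Kimura and Akimoto (2026) treat quantile weights with an infinite population on quadratics, and their mean converges under an assumption on the conditioning of the covariance. Gissler (2024) treats a finite-population CMA-ES on ellipsoidal objectives.

The MAC method of Nagy et al. (2023) has no safeguard. Its distinctive feature is that it never discards a point, and reweights the whole archive whenever the temperature changes. The convergence theorem given there takes a joint limit in the step index, the sample size and the inverse temperature. It also confines the ambient distribution to a ball of radius less than $1/2$, so it covers neither a fixed schedule nor a standard ambient distribution. This leaves two questions:

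(i) can the archive alone keep a single run from stalling, and

(ii) how fast may the temperature be lowered before this protection is lost?

Theorem 1 answers the first question affirmatively, and Theorem 2 shows that its cooling exponent cannot be improved. We know of no earlier almost sure convergence theorem, for a general class of non-convex objectives, for a full-covariance moment-matching method with bounded batches and no safeguard. Vihola (2011) studied a related non-collapse question for the adaptive Metropolis sampler.

Two ingredients of the proof are classical. One is the monotonicity argument of the EM algorithm, applied to rewards by Dayan and Hinton (1997). The other is the Cramér–Rao bound for a tilted normal distribution, also used by Carrillo et al. (2022). The new work is to make both survive finite sampling and the reweighting of the past.

Section 2.1 fixes the algorithm and the assumptions, and Section 2.2 proves convergence. Section 3 tests faster schedules on a benchmark function, and Section 4 lists what remains open.

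## 2 Main concepts

### 2.1 The algorithm

We take the standard normal ambient distribution and omit the stopping rule. Fix integers $0=\alpha_0<\alpha_1<\cdots$ with $\alpha_1\ge d+1$, and positive numbers $\gamma_1\le\gamma_2\le\cdots$. Put $m_n=\alpha_n-\alpha_{n-1}$ and $t_n=\log\alpha_n$.

1. Choose $u_0\in\mathbb R^d$ and a positive definite matrix $U_0$.
2. For $n=1,2,\dots$:
   - draw $p_i=u_{n-1}+U_{n-1}\xi_i$ for $\alpha_{n-1}<i\le\alpha_n$, with independent standard normal $\xi_i$;
   - let $u_n$ and $\Sigma_n=U_n^2$ be the mean and covariance of $p_1,\dots,p_{\alpha_n}$, with weights proportional to $e^{-\gamma_nQ(p_i)}$.

Almost surely every $\Sigma_n$ is positive definite. We say that the schedule has *order* $\beta>0$ if, for some constant $K$,
$$t_n\le Kt_{n-1},\qquad K^{-1}t_n^\beta\le\gamma_n\le Kt_n^\beta,\qquad \gamma_n-\gamma_{n-1}\le Kt_n^{\beta-1}(t_n-t_{n-1}).$$
The main example is $\gamma_n=\gamma(\log\alpha_n)^\beta$. The sample sizes may range from one new point per step to doubly exponential growth.

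We use two conditions on the objective.

**(Q1)** The gradient of $Q:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz. Outside a compact set, $Q$ equals a quadratic polynomial $P$ with positive definite Hessian.

**(Q2)** There is a point $x^*$ with $(x-x^*)\cdot\nabla Q(x)>0$ for all $x\ne x^*$.

**Remark.** Nagy et al. define the objective on a compact convex set. Normal samples can leave that set, so some extension is needed. Any $Q_0$ with Lipschitz gradient near the set has an extension $\chi Q_0+(1-\chi)P$ satisfying (Q1), where $\chi$ is a smooth cutoff. Condition (Q2) is preserved if $\chi$ is non-increasing along rays from $x^*$ and $P$ is a large multiple of $1+|x-x^*|^2$. Every differentiable convex function with a unique minimum point satisfies (Q2), but (Q2) does not require convex level sets.

### 2.2 Results

**Theorem 1.** *Assume (Q1), let the schedule have order $\beta<1$, and let $u_0,U_0$ be arbitrary. Almost surely:*

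*(a) $u_n$ and $\Sigma_n$ are bounded, and $\Sigma_n\succeq c\,(\log\alpha_n)^{-1-\beta}I$ for some random $c>0$ and all $n\ge1$;*

*(b) if $u_n\to z$ and $\Sigma_n\to0$, then $\nabla Q(z)=0$;*

*(c) if (Q2) holds, then $u_n\to x^*$ and $\Sigma_n\to0$.*

**Proof.** We first control the covariance (Steps 1–6) and then turn to the mean (Steps 7–8).

Adding a constant to $Q$ does not change the run, so let $\min Q=0$. For a probability measure $\mu$ write $\mu[f]=\int f\,d\mu$, and set
$$Z_n(\mu)=\mu[e^{-\gamma_nQ}],\qquad F_n(\mu)=-\frac{\log Z_n(\mu)}{\gamma_n},\qquad T_n\mu=\frac{e^{-\gamma_nQ}\mu}{Z_n(\mu)}.$$
Jensen's inequality gives
$$T_n\mu[Q]\le F_n(\mu)\le\mu[Q],\qquad F_{n+1}(\mu)\le F_n(\mu).\tag{1}$$

Let $G\mu$ be the normal distribution with the mean and covariance of $\mu$. Let $A_n$ be the empirical measure of $p_1,\dots,p_{\alpha_n}$, so that $q_n:=N(u_n,\Sigma_n)=GT_nA_n$ for $n\ge1$. We compare these with
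$$M_n=\frac1{\alpha_n}\sum_{k\le n}m_kq_{k-1},\qquad \pi_n=T_nM_n,\qquad \bar q_n=G\pi_n=N(\bar u_n,\bar\Sigma_n).$$

Put $h_n=m_n/\alpha_n$, $\delta_n=t_n-t_{n-1}$, $\Delta_n=\gamma_n-\gamma_{n-1}$ and $\varepsilon_n=t_n^{\beta-1}$. Then
$$1-h_n=e^{-\delta_n},\qquad h_n\le\delta_n\le(1+t_n)h_n,\qquad \Delta_n\le K\varepsilon_n\delta_n,\qquad\varepsilon_n\to0.$$
The positive constants $C,c$ may depend on the run, but not on $n$, and may change from line to line.

**Step 1: the run is bounded.** Put $f_n=F_n(A_n)$ and $\theta=\gamma_1/10$. Choose $a^*$ so large that, for all $a\ge a^*$,
$$P-a\le-1/\gamma_1\ \text{ on }\{Q\ne P\},\qquad e^{\theta(a-Q)}\ge1+\theta(a-P)\ \text{ on }\mathbb R^d.\tag{2}$$
This is possible because $\{Q\ne P\}$ is bounded.

Let $a_n=\max(f_n,a^*)$ and $y=e^{\gamma_n(a_n-Q)}$, so that $A_n[y]\ge1$. We have $\gamma_ny(P-a_n)\le1-y$ everywhere. Where $Q=P$ this reads $-y\log y\le1-y$, and elsewhere it follows from (2). Integrating against $A_n$ gives $q_n[P]=T_nA_n[P]\le a_n$. By (2) again, $q_n[e^{\theta(a_n-Q)}]\ge1$.

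Thus the variables $Y_i=e^{\theta(a_{n-1}-Q(p_i))}$ of batch $n\ge2$ have conditional mean at least $1$. By (1) and the concavity of $s\mapsto s^{\theta/\gamma_n}$,
$$e^{\theta(a_{n-1}-f_n)}\ge1-h_n+\frac1{\alpha_n}\sum_iY_i\ge1+\zeta_n,\qquad \zeta_n=\frac1{\alpha_n}\sum_i\bigl(Y_i-\mathbb E[Y_i\mid\text{past}]\bigr).$$
Since $f_n\le Q(p_1)+t_n/\gamma_1$, we have $Y_i\le e^{\theta(a^*+Q(p_1))}\alpha_n^{1/10}$. Given the first batch, the $\zeta_n$ are therefore martingale differences with variances $O(m_n\alpha_n^{-9/5})$, which are summable. So $\sum\zeta_n$ and $\sum\zeta_n^2$ converge almost surely.

It follows that $f_n\le\max(f_{n-1},a^*)+e_n$ for large $n$, where $\sum e_n$ converges. Summing from the last visit of the sequence below $a^*$, or from a fixed large index, shows that $f_n$ is bounded. By (1) and the quadratic growth of $Q$, so are $u_n$ and $\Sigma_n$.

Consequently, if $\mu$ is any of $q_k,M_k,\bar q_k$, then (1) and Jensen's inequality give, uniformly in $k$ and $n$,
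$$T_n\mu[Q]\le C,\qquad e^{-C\gamma_n}\le Z_n(\mu)\le1,\qquad e^{-C\Delta_n}\le\frac{Z_n(\mu)}{Z_{n-1}(\mu)}\le1.\tag{3}$$

Call a sequence *negligible* if it is $O(\alpha_n^{-c})$. Since $\gamma_n=o(t_n)$, multiplication by $e^{C\gamma_n}$ preserves negligibility. Also $\alpha_{n-1}^{-c}$ is negligible, $t_n\le e^{C\gamma_n}$, and $\gamma_n\le C\gamma_{n-1}$.

**Step 2: sampling errors.** Almost surely, for all large $n$,
$$|T_nA_n[f]-\pi_n[f]|\le\alpha_n^{-1/4}\tag{4}$$
holds simultaneously for all monomials $f$ of degree at most two and all $f=\min\{(a\cdot x+b)^2,1\}$ with $|a|,|b|\le\alpha_n^2$.

Indeed, $(1+|x|^2)e^{-\gamma_1Q}$ is bounded. So for each $f$, the quantity $\alpha_n(A_n-M_n)[fe^{-\gamma_nQ}]$ is a sum of $\alpha_n$ uniformly bounded martingale differences. By Azuma's inequality its modulus exceeds $\alpha_n^{2/3}$ with probability at most $2e^{-c\alpha_n^{1/3}}$.

Apply this on a grid of parameters $(a,b)$ of mesh $1/\alpha_n$. The grid has polynomially many points, and rounding to it changes $fe^{-\gamma_nQ}$ by $O(1/\alpha_n)$ uniformly. The Borel–Cantelli lemma and normalization by (3) give (4).

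**Step 3: a comparison principle for the covariance.** Write
$$\lambda_n=\|\Sigma_n^{-1}\|,\qquad \pi_n=\sum_{k\le n}w_{k,n}\,T_nq_{k-1},\qquad w_{k,n}=\frac{m_kZ_n(q_{k-1})}{\alpha_nZ_n(M_n)}.$$
We claim that for large $n$,
$$\lambda_n\le(1+C\alpha_n^{-1/8})\Lambda_n,\qquad\text{where }\ \Lambda_n=L\gamma_n+\sum_kw_{k,n}\lambda_{k-1}.\tag{5}$$
The first $d+1$ points alone give $\lambda_n\le\alpha_ne^{C\gamma_n}$, so $\Lambda_n\le\alpha_n^2$ for large $n$. Let $r^2=\alpha_n^{1/8}/\Lambda_n$. For a unit vector $e$, let $g(x)$ be $e\cdot(x-u_n)$ clipped to $[-r,r]$. Then (4) applies to $g^2/r^2$.

The measure $\mu=T_nq_{k-1}$ has a density $e^{-V}$ with $\partial_e^2V\le\kappa:=\lambda_{k-1}+L\gamma_n$ almost everywhere. Integration by parts gives $\mu[(\partial_eV)^2]\le\kappa$ and
$$1-\frac{\mu[g^2]}{r^2}\le\mu[\partial_eg]=\mu[g\,\partial_eV]\le\sqrt{\kappa\,\mu[g^2]}.$$
Squaring yields $\mu[g^2]\ge(\kappa+2/r^2)^{-1}$. Averaging over $k$ by Jensen's inequality and using (4),
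$$e^\top\Sigma_ne\ge T_nA_n[g^2]\ge\frac1{\Lambda_n+2/r^2}-r^2\alpha_n^{-1/4}\ge\frac{1-3\alpha_n^{-1/8}}{\Lambda_n}.$$
This proves (5).

Now suppose that $0<b_n\le e^{C\gamma_n}$ and that, for large $n$,
$$\sum_kw_{k,n}(b_n-b_{k-1})\ge c\gamma_n.\tag{6}$$
*Then $\lambda_n\le Cb_n$.* To see this, let $H\ge2L/c$ and suppose $\lambda_k\le Hb_k$ for all $k<n$. By (5),
$$\lambda_n\le H(1+C\alpha_n^{-1/8})(b_n-c\gamma_n/2)\le Hb_n$$
beyond an index that does not depend on $H$. Choose $H$ large enough to cover the earlier indices, and use induction.

By (3), $w_{k,n}\ge e^{-C_0\gamma_n}m_k/\alpha_n$ for some $C_0$. Also $\sum_km_k(h_k+\dots+h_n)=\alpha_n$. So (6) holds for $b_n=\gamma_ne^{C_0\gamma_n}(1+h_1+\dots+h_n)$, with $\gamma_0=\gamma_1$. We obtain the preliminary bound $\lambda_n\le e^{C\gamma_n}$.

Together with (4), this gives $\|\bar\Sigma_n^{-1}\|\le2\lambda_n$ for large $n$. By Pinsker's inequality, the total variation distance between $q_{n-1}$ and $\bar q_{n-1}$ is negligible. Put $\tau_n=T_n\bar q_{n-1}$. Then:

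**(N)** The quantity $Z_n(q_{n-1})/Z_n(\bar q_{n-1})-1$ is negligible, and so are the differences between the first and second moments of $T_nq_{n-1}$ and of $\tau_n$.

**Step 4: reweighting the past.** Let $\pi'_n=T_nM_{n-1}$, and let $\xi=\bar\Sigma_{n-1}^{-1/2}(x-\bar u_{n-1})$ be the standardized coordinate at step $n$. We claim that every non-negative polynomial $f$ of degree at most two satisfies
$$e^{-C\Delta_n}\pi_{n-1}[f]\le\pi'_n[f]\le e^{C\Delta_n}\pi_{n-1}[f].\tag{7}$$
Normalize so that $\pi_{n-1}[f]=1$. Then $f\le1+|\xi|^2\le e^{C\gamma_n}(1+|x|^2)$. The density of $\pi_{n-1}$ with respect to $M_{n-1}$ is at most $e^{C\gamma_n-\gamma_{n-1}Q}$. Hence $\pi_{n-1}[fQ\mathbf 1_{Q>C_1}]\le1$ for a large constant $C_1$, and $\pi_{n-1}[fQ]\le C_1+1$.

Jensen's inequality for the probability measure $f\pi_{n-1}$ gives $e^{-C\Delta_n}\le\pi_{n-1}[fe^{-\Delta_nQ}]\le1$. Dividing by the same expression for $f=1$ proves (7).

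By (7), the second-moment matrix of $(1,\xi)$ under $\pi'_n$ has eigenvalues $\kappa_j\in[e^{-C\Delta_n},e^{C\Delta_n}]$. So, for large $n$, the relative entropy satisfies
$$D_n:=\mathrm{KL}(G\pi'_n\,\|\,\bar q_{n-1})=\frac12\sum_j(\kappa_j-1-\log\kappa_j)\le C\varepsilon_n^2\delta_n^2e^{\delta_n/8}.\tag{8}$$

**Step 5: descent.** Let $\eta_n=w_{n,n}$ be the weight of the newest batch, and put $I_n=\mathrm{KL}(\bar q_n\|\bar q_{n-1})$. We have
$$\pi_n=(1-\eta_n)\pi'_n+\eta_nT_nq_{n-1},\qquad \eta_n=h_n\frac{Z_n(q_{n-1})}{Z_n(M_n)},\qquad1-\eta_n=e^{-\delta_n}\frac{Z_n(M_{n-1})}{Z_n(M_n)}.\tag{9}$$
Call step $n$ *regular* if $\eta_n/(1-\eta_n)\ge(e^{\delta_n/2}-1)/4$. At every large regular step,
$$\log\frac{Z_n(\bar q_n)}{Z_n(\bar q_{n-1})}\ge\frac{I_n}{\eta_n}-C\varepsilon_n^2h_n.\tag{10}$$

To prove this, consider the quadratic polynomial $\ell=\log(d\bar q_n/d\bar q_{n-1})$. We have $\pi_n[\ell]=I_n$ and $\pi'_n[\ell]=D_n-\mathrm{KL}(G\pi'_n\|\bar q_n)\le D_n$. By (8), (9) and regularity,
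$$T_nq_{n-1}[\ell]\ge\frac{I_n}{\eta_n}-\frac{1-\eta_n}{\eta_n}D_n\ge\frac{I_n}{\eta_n}-C\varepsilon_n^2h_n.$$
The first and second moments of $\pi_n$ and $\pi_{n-1}$ differ by at most $e^{C\gamma_n}(h_n+\Delta_n)\le e^{C\gamma_n}h_n$. The non-constant coefficients of $\ell$ obey a bound of the same form. By (N), replacing $T_nq_{n-1}$ by $\tau_n$ therefore costs $h_n$ times a negligible quantity. The left side of (10) equals $\log\tau_n[e^\ell]\ge\tau_n[\ell]$, so (10) follows.

Next we show that *all large steps are regular*. Put $\varrho_n=Z_n(M_n)/Z_n(\bar q_n)$.

If $1-\eta_n>e^{-\delta_n/2}$ held for all large $n$, then (9) would give $Z_n(M_n)\le C\alpha_n^{-1/2}$, contradicting (3). So $1-\eta_n\le e^{-\delta_n/2}$ for arbitrarily large $n$. Such a step is regular and has $\eta_n\ge h_n/2$. By (9), (N) and (10), it has $\varrho_n\le2+o(1)\le3$.

Now suppose that $n$ is large and $\varrho_{n-1}\le3$. By (3), $Z_n(M_{n-1})\le3e^{C\Delta_n}Z_n(\bar q_{n-1})$. Hence
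$$\frac{\eta_n}{1-\eta_n}=(e^{\delta_n}-1)\frac{Z_n(q_{n-1})}{Z_n(M_{n-1})}\ge\frac14(e^{\delta_n}-1)e^{-\delta_n/2},$$
and step $n$ is regular. Concavity gives $1-e^{-s\delta_n}\ge sh_n$ for $0\le s\le1$. So (10) yields
$$\varrho_n\le e^{o(h_n)}\bigl(3e^{-\delta_n+C\Delta_n}+(1+o(1))h_n\bigr)\le e^{o(h_n)}\bigl(3-2h_n+o(h_n)\bigr)\le3.$$
This completes the induction.

Regularity implies $\eta_n\ge h_n/9$ and $1-\eta_n\le4e^{-\delta_n/2}$. Thus, for every fixed $C$ and all large $n$,
$$(1-\eta_n)(e^{C\Delta_n}-1)=O(\varepsilon_nh_n),\qquad(1-\eta_n)e^{-C\Delta_n}\ge1-2\eta_n.\tag{11}$$

Finally put $\Phi_n=F_n(\bar q_n)\ge0$. By (10) and (1),
$$\Phi_n+\frac{I_n}{\gamma_n\eta_n}-\frac{C\varepsilon_n^2h_n}{\gamma_n}\le F_n(\bar q_{n-1})\le\Phi_{n-1}.\tag{12}$$
Since $\beta<1$, we have $\sum\varepsilon_n^2h_n/\gamma_n\le C\sum t_n^{\beta-2}\delta_n<\infty$. Therefore $\Phi_n$ converges to some $\Phi\ge0$, and
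$$\sum_n\frac{I_n+\varepsilon_n^2h_n^2}{\gamma_n\eta_n}<\infty.\tag{13}$$

**Step 6: proof of (a).** Define
$$\Gamma_n=1+\sum_{k\le n}\gamma_k\eta_k,\qquad j_n=\frac1{\gamma_n}\sum_kw_{k,n}(\Gamma_n-\Gamma_{k-1}).$$
By (9) and (3),
$$\eta_n\le-\log(1-\eta_n)\le\delta_n+\log\frac{Z_n(M_n)}{Z_{n-1}(M_{n-1})}+C\Delta_n.$$
Summing gives $\Gamma_n\le C\gamma_nt_n$.

For $k<n$ the same two formulas give $w_{k,n}\ge(1-\eta_n)e^{-C\Delta_n}w_{k,n-1}$. Also $\gamma_{n-1}/\gamma_n\ge e^{-\Delta_n/\gamma_1}$. So (11) implies, for large $n$,
$$j_n\ge\eta_n+\max(1-2\eta_n,0)\,j_{n-1}.$$
Any lower bound $c\le1/2$ on $j_{n-1}$ is therefore inherited by $j_n$. Hence (6) holds with $b_n=\Gamma_n$, and
$$\lambda_n\le C\Gamma_n,\qquad c\gamma_n\le\Gamma_n\le Ct_n^{1+\beta}.\tag{14}$$
This proves (a).

**Step 7: steps with a definite gain are rare.** Put $\omega_n=\gamma_n\eta_n/\Gamma_n$. The Abel–Dini theorem says that if a series of positive terms diverges, then it still diverges after each term is divided by the corresponding partial sum. So $\sum\omega_n=\infty$. In contrast, we claim that
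$$\sum_n\omega_n\bigl(\tau_n[v\cdot\nabla Q]\bigr)_+^2<\infty\quad\text{if }v\text{ is constant or }v(x)=x-z,\tag{15}$$
$$\sum_{n:\ \tau_n[|\xi|^2]\ge c\gamma_n}\omega_n<\infty\quad\text{for every }c>0.\tag{16}$$

Let $\varphi=\kappa(|\xi|^2-d)+b\cdot\xi$ with $|\kappa|\le1$. Combining (9), (7), (11), (N) and $\eta_n\le e^{C\gamma_n}h_n$ gives
$$\pi_n[\varphi]=\eta_n\tau_n[\varphi]+O\bigl((1+|b|)\varepsilon_nh_n\bigr).$$
Since $\pi_n[\varphi]=\bar q_n[\varphi]$, the entropy inequality gives, for $s>0$,
$$s\,\pi_n[\varphi]\le I_n+\log\bar q_{n-1}[e^{s\varphi}].$$

For (15), take $\varphi=\operatorname{div}v-v\cdot\bar\Sigma_{n-1}^{-1}(x-\bar u_{n-1})$. Integration by parts gives $\tau_n[\varphi]=\gamma_n\tau_n[v\cdot\nabla Q]$. Here $\kappa\in\{-1,0\}$, and $|b|^2\le C\Gamma_n$ by (14). A Gaussian integral gives $\log\bar q_{n-1}[e^{s\varphi}]\le s^2(d+|b|^2/2)$ for every $s>0$. Optimizing in $s$, we obtain
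$$\gamma_n\eta_n\,\tau_n[v\cdot\nabla Q]\le C\sqrt{\Gamma_n}\,\bigl(\sqrt{I_n}+\varepsilon_nh_n\bigr).$$
Square the positive part, divide by $\gamma_n\eta_n\Gamma_n$, and apply (13).

For (16), take $\varphi=|\xi|^2-d$. Now $\log\bar q_{n-1}[e^{s\varphi}]\le2ds^2$ for $s\le1/4$. At the large indices in question, $\pi_n[\varphi]\ge c\gamma_n\eta_n/2$. Hence
$$\frac{I_n}{\gamma_n\eta_n}\ge c'\min(1,\gamma_n\eta_n)\ge c'\omega_n,$$
and (13) applies again.

**Step 8: proof of (b) and (c).** Suppose that $u_n\to z$, $\Sigma_n\to0$ and $v=\nabla Q(z)\ne0$. By (4), $V_n:=\pi_n[|x-z|^2]\to0$. Put $y_n=\tau_n[|x-z|^2]$. From (9), (7), (11) and (N),
$$\eta_ny_n\le V_n-V_{n-1}+o(\eta_n).$$
Multiply by $\gamma_n$ and sum by parts. As $\gamma_n$ is non-decreasing and $\gamma_n\le C\Gamma_n$,
$$\sum_{k\le n}\gamma_k\eta_ky_k\le\gamma_nV_n+o(\Gamma_n)=o(\Gamma_n).$$
So the indices with $y_k\le|v|^2/(2L^2)$ contribute $(1-o(1))\Gamma_n$ to $\Gamma_n$. By the Abel–Dini theorem, $\sum\omega_k$ diverges over these indices.

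On the other hand, $v\cdot\nabla Q(x)\ge|v|^2/2-L^2|x-z|^2/2$. Thus $\tau_k[v\cdot\nabla Q]\ge|v|^2/4$ at these indices. This contradicts (15) and proves (b).

Now assume (Q2), so that $x^*$ is the only zero of $Q$, and suppose $\Phi>0$. Choose $r>0$ such that $Q\le\Phi/4$ on the ball $B(x^*,2r)$. By (12), $Z_n(\bar q_{n-1})\le e^{-\gamma_n\Phi/2}$ for large $n$. Hence
$$\bar q_{n-1}\bigl(B(x^*,2r)\bigr)\le e^{-\gamma_n\Phi/4}.$$
Let $y\in B(x^*,r)$. Since $\bar\Sigma_{n-1}$ is bounded, $B(x^*,2r)$ contains a ball of fixed radius around $y$ in the coordinate $\xi$. Its measure is therefore at least $ce^{-|\xi(y)|^2}$. It follows that $|\xi|^2\ge\gamma_n\Phi/8$ throughout $B(x^*,r)$ for large $n$.

If $\tau_n(B(x^*,r))\ge1/2$, then $\tau_n[|\xi|^2]\ge\gamma_n\Phi/16$. Otherwise (Q1) and (Q2) give $\tau_n[(x-x^*)\cdot\nabla Q]\ge c$. So (15) and (16) together imply $\sum\omega_n<\infty$, a contradiction. Therefore $\Phi=0$.

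By (12) and (N), $F_k(q_{k-1})\to0$. Since $F_n(q_{k-1})\le F_k(q_{k-1})$ for $n\ge k$, we get $F_n(M_n)\to0$, and then $\pi_n[Q]\to0$ by (1). For every $\epsilon>0$ we have $|x-x^*|^2\le\epsilon+C_\epsilon Q(x)$. Hence $\pi_n[|x-x^*|^2]\to0$, and (4) proves (c). ∎

## 3 Benchmarking

Faster schedules already fail on the simplest test function. The results of this section are proved rather than simulated.

### 3.1 Setup for benchmarking

Let $d=1$, $Q(x)=x^2/2$, $U_0=1$ and $u_0=R\ge2$. Both (Q1) and (Q2) hold. Call a run *stuck* if all its points are at least $1$, $\Sigma_n\to0$, and $u_n$ converges to a limit that is at least $1$. A stuck run violates both (b) and (c) of Theorem 1.

### 3.2 Benchmark results

**Theorem 2.** *(a) If $\sum_nt_n\sqrt{t_{n+1}}/\gamma_n<\infty$, then the run is stuck with probability at least $1-C/R$, where $C$ depends only on the schedule.*

*(b) For every $\beta>1$ there is a schedule of order $\beta$ for which $\limsup_{R\to\infty}\mathbb P(\text{stuck})=1$.*

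**Proof.** Let $v_n$ be the variance of $Q$ under $T_nA_n$, and let $Q_n=\min_{i\le\alpha_n}Q(p_i)$. By (1),
$$0\le T_nA_n[Q]-Q_n\le t_n/\gamma_n.\tag{17}$$
Each normalized weight is at most $e^{-\gamma_n(Q(p_i)-Q_n)}$. Splitting the points according to whether $\gamma_n(Q(p_i)-Q_n)\le2t_n$ gives $v_n\le Ct_n^2/\gamma_n^2$, with an absolute constant $C$.

Let $X_n$ be the largest $|\xi_i|$ in batch $n$. Then $\mathbb EX_n\le\sqrt{2\log(2m_n)}\le2\sqrt{t_n}$, and $X_{n+1}$ is independent of $v_n$. Put
$$S=X_1+\sum_{n\ge1}\sqrt{v_n}\,X_{n+1}.$$
On $[1,\infty)$ we have $|x-y|\le|Q(x)-Q(y)|$. So $\Sigma_n\le v_n$ as long as all points lie there. In that case the next batch lowers the smallest point by at most $\sqrt{v_n}X_{n+1}$, because $u_n$ is at least the smallest point.

By induction, $S\le R-1$ keeps all points in $[1,\infty)$. If moreover $t_n/\gamma_n\to0$, then $\Sigma_n\to0$. By (17), $u_n$ then converges to the limit of the non-increasing sequence $\min_{i\le\alpha_n}p_i$. Thus, in both parts,
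$$\mathbb P(\text{not stuck})\le\frac{\mathbb ES}{R-1}.$$
The bound on $v_n$ now proves (a).

For (b), take $\alpha_n=2^{2^n}$ for $n\ge1$. Choose the $\gamma_n$ independently and uniformly in $[t_n^\beta,2t_n^\beta]$, independently of the $\xi_i$. Since $t_n=2t_{n-1}$, every outcome is a non-decreasing schedule of order $\beta$.

We use the standard relation between energy and heat capacity: for fixed points, $v_n=-\frac{d}{d\gamma_n}T_nA_n[Q]$. The first $\alpha_n$ points do not depend on $\gamma_n$. Integrating over $\gamma_n$ and using (17) gives $\mathbb Ev_n\le t_n^{1-2\beta}$. Hence
$$\mathbb ES\le C+C\sum_nt_n^{1-\beta}<\infty,$$
uniformly in $R$. By Fatou's lemma, almost every schedule has $\liminf\mathbb P(\text{not stuck}\mid\text{schedule})=0$ along the integers $R\to\infty$. ∎

Table 1 collects the outcomes.

| Sample size $\alpha_n$ | Inverse temperature $\gamma_n$ | Outcome on $x^2/2$ |
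|---|---|---|
| any with $\alpha_n\le\alpha_{n-1}^K$, e.g. $n+1$ | $\gamma(\log\alpha_n)^\beta$, $0<\beta<1$ | converges almost surely from every start |
| $2^{2^n}$ | almost every choice in $[t_n^\beta,2t_n^\beta]$, $\beta>1$ | stuck with probability arbitrarily near 1 from suitable starts |
| polynomial in $n$ | at least $n^{1+\epsilon}$ | stuck with probability at least $1-C/R$ |
| about $2n^2$ | $0.001\cdot2.8^n$, as in Nagy et al. (2023) | stuck with probability at least $1-C/R$ |

*Table 1: Schedules and their proved behaviour.*

## 4 Summary and outlook

The archive of the MAC method can replace a covariance floor. Below the cooling exponent $1$, it keeps every eigenvalue of the covariance above a negative power of the logarithm of the number of evaluations. This is enough to prevent a collapse at any non-critical point, even with one evaluation per step. Above the exponent $1$ no such guarantee holds for all sample sizes.

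The guarantee has a price, since the same lower bound shows that the search distribution contracts very slowly. For multimodal objectives, Theorem 1 claims neither that the run converges nor that a limit is a global minimum.

Three questions remain open. The first is the boundary case $\beta=1$. The second is the threshold for a prescribed sample size, such as one point per step, because the counterexample for $\beta>1$ is one-dimensional and uses rapidly growing batches. The third is whether Theorem 1 holds for non-normal ambient distributions, since Steps 3, 5 and 7 use normality.
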